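# THE OPTIMAL RATE OF TIME DISCRETIZATION FOR MULTIOBJECTIVE FRACTIONAL CONTINUOUS-TIME PROGRAMS WITH GENERIC FIXED TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the maximization of $k\ge2$ ratios of integrals under pointwise inequality constraints, and ask how accurately a discrete problem on $N$ weighted time nodes can reproduce the whole efficient frontier, in the sense of additive dominance. The nodes and weights may depend on the data, and time sharing at a node is allowed. The data are measurable in time, continuous in the decision variable and integrably bounded. The feasible set is bounded and the denominators are positive. No convexity, differentiability or constraint qualification is assumed. We prove that the error is $O(N^{-1/2-3/(2(k-1))})$ for almost every vector of fixed terms in the numerators. The same rate holds for all fixed terms when $k=2$ or the denominators coincide. A linear problem shows that this rate cannot be improved. Thus $k$ ratios generically have the same discretization rate as $k$ linear objectives, although they involve $2k$ integrals and their frontier need not be convex. In all remaining cases we prove the rate $O(N^{-1/2-1/(k-1)})$.

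**Key words:** *continuous-time programming, multiobjective fractional programming, efficient frontier, discretization, discrepancy*

**Mathematics Subject Classification:** *90C29, 90C32, 65D32, 52A27*

## 1 Introduction

Continuous-time programming goes back to Bellman [4] and Tyndall [21], and much of its theory concerns optimality conditions [1, 15, 16]. Problems with several fractional objectives were studied by Zalmai [25] under convexity assumptions. In [11], Jović obtained necessary conditions without those assumptions and pointed to the lack of numerical methods for the problem. The methods of Wen and Wu [22, 23] treat a single linear ratio. Methods for the frontier of several ratios, such as [20], start from a finite-dimensional problem.

This leads to a basic question: how many instants of time must be kept in order to preserve all the trade-offs between the objectives? For measurable data, a grid fixed in advance gives no guarantee. Independent random nodes generally leave an error of order at least $N^{-1/2}$.

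The closest sharp results come from convex geometry. A zonoid is an integral of line segments. Matoušek [13] and Siegel [19] proved that a zonoid in $\mathbb R^d$ can be approximated by a sum of $N$ segments with error $O(N^{-1/2-3/(2(d-1))})$. This matches the lower bound of Bourgain, Lindenstrauss and Milman [5]. Their upper bounds use the combinatorics of hyperplanes and, in our setting, correspond to linear data with box constraints. For sums of general norms, the bound of [10] has order $\varepsilon^{-2}$ in the accuracy, up to logarithms. That work, like [17], concentrates on the dependence on the dimension.

Two difficulties remain for fractional problems. The sets being integrated are arbitrary. More seriously, $k$ ratios involve $2k$ integrals, so even an optimal approximation of their joint range gives the exponent belonging to $d=2k$.

Here we show that the exponent belonging to $d=k$ is generically the correct one. Put
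$$\beta_k=\frac12+\frac{3}{2(k-1)},$$
and let $c\in\mathbb R^k$ be the vector of fixed terms in the numerators. Under assumption (A) of Sect. 2, the least frontier error attainable with $N$ nodes has the following properties.

- It is $O(N^{-\beta_k})$ for almost every $c$, with no logarithmic factor (Theorem 4.8).
- It is $O(N^{-\beta_k})$ for every $c$ if $k=2$ or the denominators coincide. It is $O(N^{-1/2-1/(k-1)})$ for every $c$ in general (Theorem 4.6).
- For one linear problem it is at least a constant times $N^{-\beta_k}$, for all $c$ and $N$ (Theorem 3.1).

The bounds do not involve the number of decision variables or constraints. For three ratios and generic $c$, accuracy $\varepsilon$ takes $O(\varepsilon^{-4/5})$ nodes, whereas approximating the range of the six integrals leads to $O(\varepsilon^{-5/4})$.

We take from [13, 19] the strategy of repeatedly removing nodes by partial coloring, and use it with the theorem of Lovett and Meka [12]. We label primal-dual pairs by a sum of primal and dual variables, following Minty [14], Dudley [8], and Bronshtein and Ivanov [6]. The link between linear fractional vector problems and monotone variational inequalities was observed by Yen and Phuong [24]. The main new step is to show that the approximate saddle points of all the problems obtained by varying $c$ are governed by $2k-1$ Lipschitz parameters. A maximal inequality then leaves only $k-1$ parameters for almost every $c$.

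The paper is organized as follows. Sect. 2 states the problem and defines the error. Sect. 3 gives the lower bound, and Sect. 4 gives the upper bounds.

## 2 Preliminaries and Statement of Problem

Let $\Delta=[0,T]$, $k\ge2$ and $c\in\mathbb R^k$. We study the problem
$$\begin{aligned}&\max\ \left(\frac{c_1+\int_\Delta f_1(\tau,v(\tau))d\tau}{\int_\Delta g_1(\tau,v(\tau))d\tau},\dots,\frac{c_k+\int_\Delta f_k(\tau,v(\tau))d\tau}{\int_\Delta g_k(\tau,v(\tau))d\tau}\right)\\ &\text{s.t.}\quad h_i(\tau,v(\tau))\ge0,\quad i=1,\dots,m,\quad\text{a.e. in }\Delta,\\ &\qquad\ v(\cdot)\in L_\infty(\Delta;\mathbb R^n).\end{aligned}\tag{P$_c$}$$
The problem in [11] has $c=0$. Let $\Phi$ be the feasible set and $U(\tau)=\{v:h(\tau,v)\ge0\}$.

Vector inequalities, products $x\circ y$ and quotients $x/y$ are componentwise. The norm $|\cdot|$ is Euclidean, $\bar B$ is the closed unit ball, and the $e_i$ are the coordinate vectors. We put $e=(1,\dots,1)^T$ and $\Lambda=\{\lambda\in\mathbb R^k:\lambda\ge0,\ e^T\lambda=1\}$.

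The following assumption is in force throughout.

**(A)**

- The functions $f,g,h$ are Lebesgue measurable in $\tau$ and continuous in $v$.
- The sets $U(\tau)$, $\tau\in\Delta$, are nonempty and lie in one bounded set.
- There is a positive function $\gamma$ with $M=\int_\Delta\gamma\,d\tau<\infty$ such that $|(f,g)(\tau,v)|\le\gamma(\tau)$ for $v\in U(\tau)$.
- $\int_\Delta g(\tau,v(\tau))d\tau\ge e$ for every $v(\cdot)\in\Phi$.

By the compactness stated in Lemma 2.1, positive denominators satisfy the last condition after a common rescaling of $c,f,g$. Unless stated otherwise, $C$ and $N_0$ denote positive constants depending only on $k$ and $M$. Their values may change between occurrences.

Define
$$dP=\frac{\gamma(\tau)}M\,d\tau,\qquad Z(\tau)=\frac M{\gamma(\tau)}\operatorname{conv}\{(f,g)(\tau,v):v\in U(\tau)\},\qquad s_\tau(p)=\max_{z\in Z(\tau)}p^Tz.$$
Then $P$ is a probability measure, and $Z$ is a measurable multifunction whose values are nonempty compact convex subsets of $M\bar B\subset\mathbb R^{2k}$. We write $Pu=\int u\,dP$, and similarly for other measures. Selections of $Z$ are always measurable and satisfy $\zeta(\tau)\in Z(\tau)$ at every $\tau$.

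The next lemma collects the Lyapunov–Aumann theorem and standard measurable selection results. It uses only the first three parts of (A).

**Lemma 2.1** ([3], [2, Chapter 8]). *The set $K=\{P\zeta:\zeta\text{ is a selection of }Z\}$ is compact and convex, with support function $s(p)=\int s_\tau(p)\,dP$. For each $p$, some selection attains $s_\tau(p)$ at every $\tau$. Moreover,*
$$K=\Big\{\int_\Delta(f,g)(\tau,v(\tau))\,d\tau:\ v(\cdot)\in\Phi\Big\}.$$

Points of $K$ are written $z=(a,b)$ with $a,b\in\mathbb R^k$. The set of dominated objective vectors is
$$\mathcal D=\{w\in\mathbb R^k:\ w\le(c+a)/b\text{ for some }(a,b)\in K\}.$$
Its maximal points form the efficient frontier.

**Definition 2.2.** A *rule* $Q$ consists of finitely many nodes $\tau_i\in\Delta$ and weights $\omega_i>0$. Its discrete problem is to maximize $(c+a)/b$ over
$$K_Q=\sum_i\omega_i\operatorname{conv}\{(f,g)(\tau_i,v):v\in U(\tau_i)\}.$$
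If $b>0$ on $K_Q$, let $\mathcal D_Q$ be the corresponding dominated set. The *error* of $Q$ is the least $\varepsilon\ge0$ such that
$$\mathcal D-\varepsilon e\subset\mathcal D_Q,\qquad \mathcal D_Q-\varepsilon e\subset\mathcal D.$$
We denote by $E_N(c)$ the infimum of the errors of such rules with at most $N$ nodes.

**Remark 2.3.** The convex hulls allow time sharing at a node. By the Shapley–Folkman lemma, each point of $K_Q$ needs it at no more than $2k$ nodes. A rule with error $\varepsilon$ preserves, within $\varepsilon$, the optimal value of every nondecreasing function of the ratios that is 1-Lipschitz in the maximum norm. This includes their minimum and all their weighted averages.

**Example 2.4.** Let $T=1$, $c=0$, $h=-v^2(1-v)^2$, $f=(v,1-v)$ and $g=(2-v,1+v)$. The objective vectors are $\big(t/(2-t),(1-t)/(1+t)\big)$ for $0\le t\le1$. Thus $\mathcal D$ contains $(1,0)$ and $(0,1)$, but not their midpoint. Convexity of $K$ does not pass to $\mathcal D$.

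We identify a finitely supported probability measure $\nu$ with the rule having weights $\omega_i=M\nu(\{\tau_i\})/\gamma(\tau_i)$. The support function of $K_\nu$ is $s_\nu(p)=\int s_\tau(p)\,d\nu$. We call $\nu$ *normal* if $s_\nu(\pm e_i)=s(\pm e_i)$ for all $i$. In that case, $|a_j|\le M$ and $1\le b_j\le M$ on both $K$ and $K_\nu$.

Let $c\in[-M,M]^k$, which can always be arranged by enlarging $\gamma$. All objective vectors then lie in $[-2M,2M]^k$. As in generalized fractional programming [7], put
$$\sigma(\lambda,w)=\lambda^Tc+s(\lambda,-\lambda\circ w),\qquad F(w)=\min_{\lambda\in\Lambda}\sigma(\lambda,w)=\max_{(a,b)\in K}\min_j\,(c_j+a_j-w_jb_j).$$
The last equality is the minimax theorem. The function $\sigma$ is convex in $\lambda$, the function $F$ is continuous, and
$$w\in\mathcal D\iff F(w)\ge0,\qquad F(w+te)\le F(w)-t\quad(t\ge0).\tag{2.1}$$
Hence, for every $\phi\in[-2M,2M]^k$, the line $\phi+\mathbb Re$ contains exactly one zero of $F$. Since $\phi-4Me\in\mathcal D$, this zero belongs to
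$$W=[-6M,2M]^k.$$
The same statements hold for the functions $\sigma_\nu,F_\nu$ of a normal rule.

We shall use the following three results.

**(R1) Exact rules.** Any $S$ integrable functions are integrated exactly by some probability measure with at most $S+1$ atoms. Indeed, their mean vector lies in the convex hull of their range, and Carathéodory's theorem applies.

**(R2) Partial coloring** [12]. Let $V_i\in\mathbb R^q$ and $t_i\ge0$ be finitely many vectors and numbers with $\sum_i\exp(-t_i^2/16)\le q/16$. Then some $x\in[-1,1]^q$ has at least $q/2$ coordinates equal to $\pm1$ and satisfies $|x^TV_i|\le t_i|V_i|$ for all $i$. This is the main partial coloring lemma of [12], with its approximation parameter tending to zero.

**(R3) Lower bound for the ball** ([5]; see also [19, (1.2)]). If a sum of $N$ centered segments in $\mathbb R^k$ contains $\bar B$ and lies in $(1+\varepsilon)\bar B$, then $\varepsilon\ge N^{-\beta_k}/C$, where $C$ depends only on $k$.

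## 3 Necessary Number of Nodes

The frontier determines the support function only in nonnegative directions, whereas (R3) concerns all directions. We therefore place a copy of each face of a cube, up to sign, inside the nonnegative orthant.

**Theorem 3.1.** *For every $k\ge2$ there is a problem satisfying (A), with $f$ linear in $v$, $g\equiv e$ and $U(\tau)$ a fixed simplex, such that*
$$E_N(c)\ge N^{-\beta_k}/C\qquad\text{for all }c\in\mathbb R^k,\ N\ge1.$$
*Here $C$ depends only on $k$.*

*Proof.* Let $T=1$. Choose a measurable map $\chi$ from $[0,1]$ to the unit sphere of $\mathbb R^k$ that carries Lebesgue measure to the uniform distribution. For $i=0,\dots,k$, put
$$\eta_i=(4i+1,\dots,4i+1)\in\mathbb R^{k-1},\qquad B_i=\eta_i+[-1,1]^{k-1},\qquad l_i(\eta)=k^2(2\eta^T\eta_i-|\eta_i|^2).$$
For $i\ge1$, obtain $Y_i(\eta)\in\mathbb R^k$ from $\eta-\eta_i$ by inserting the entry $1$ in position $i$. Let $\psi(\tau,\eta)$ be the maximum of the $2k+1$ affine functions
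$$l_0(\eta),\qquad l_i(\eta)\pm\chi(\tau)^TY_i(\eta),\quad i=1,\dots,k.$$
On $B_i$ we have $l_i-l_{i'}\ge8k^2$ for $i'\ne i$, while every $|Y_{i'}|$ is at most $(4k+1)\sqrt k\le8k^2$. Therefore
$$\psi=l_0\ \text{ on }B_0,\qquad \psi=l_i+|\chi^TY_i|\ \text{ on }B_i,\quad i\ge1.\tag{3.1}$$

Write the affine functions as $(\eta,1)^Tq_r(\tau)$, $r=1,\dots,2k+1$. Let $U$ be the standard simplex in $\mathbb R^{2k+1}$, and put $f(\tau,v)=\sum_rv_rq_r(\tau)$ and $g\equiv e$. Assumption (A) holds.

Suppose that a rule with at most $N$ nodes has error $\varepsilon$, and let $\Omega=\sum_j\omega_j$. Compare the support functions of $\mathcal D$ and $\mathcal D_Q$ in the nonnegative direction $(\eta,1)$. This gives
$$\Big|(\Omega^{-1}-1)(\eta,1)^Tc+\sum_j\frac{\omega_j}\Omega\psi(\tau_j,\eta)-\int_0^1\psi(\tau,\eta)d\tau\Big|\le C\varepsilon,\qquad \eta\in\bigcup_iB_i.$$
On $B_0$ the last two terms cancel. The first term is affine in $\eta$, so it is bounded by $C\varepsilon$ on all the cubes. By (3.1),
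$$\Big|\sum_j\frac{\omega_j}\Omega|\chi(\tau_j)^TY|-I_k|Y|\Big|\le C\varepsilon\tag{3.2}$$
on each face $Y_i=1$ of $[-1,1]^k$, where $I_k=\int_0^1|\chi_1|\,d\tau>0$. By evenness and homogeneity, (3.2) also holds on the unit sphere.

The sum in (3.2) is the support function of a sum of at most $N$ centered segments. Hence either $C\varepsilon\ge I_k/2$, or a multiple of that set lies between $\bar B$ and $(1+4C\varepsilon/I_k)\bar B$. The assertion follows from (R3). □

## 4 Sufficient Number of Nodes

We begin with a quadrature lemma in which the early functions of a list are integrated exactly and the later ones with slowly increasing error.

**Lemma 4.1.** *Let $u_1,\dots,u_S:\Delta\to[0,1]$ be measurable, let $N\ge100$, and put $i_0=\lfloor N/100\rfloor$. There is a probability measure $\nu$ with at most $N$ atoms such that*
$$\big|\sqrt{\nu u_i}-\sqrt{Pu_i}\big|\le125\sqrt{\frac{\log_+(i/i_0)}N},\qquad i=1,\dots,S,$$
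*where $\log_+=\max\{0,\log\}$.*

*Proof.* Put $u_0=1$, $t_0=0$ and $t_i=\sqrt{32\log_+(i/i_0)}$ for $i\ge1$. Then
$$\sum_{i=0}^S\exp(-t_i^2/16)\le i_0+1+\sum_{i>i_0}(i_0/i)^2\le3i_0\le N/32.$$
Start from an exact finitely supported measure, given by (R1).

Suppose that the current measure $\nu$ has $q>N$ atoms, with masses $\nu_\tau$. Let $I$ be the set of its $\lceil q/2\rceil$ lightest atoms. Each has mass at most $2/q$. Apply (R2) to the vectors $(\nu_\tau u_i(\tau))_{\tau\in I}$. After changing the sign of $x$ if necessary, at least $q/8$ of its coordinates equal $-1$.

Replace $\nu_\tau$ by $(1+x_\tau)\nu_\tau$ for $\tau\in I$. Since $t_0=0$, the result $\nu'$ is a probability measure. It has at most $7q/8$ atoms, and
$$|\nu'u_i-\nu u_i|\le t_i\Big(\sum_{\tau\in I}\nu_\tau^2u_i(\tau)^2\Big)^{1/2}\le t_i\sqrt{\frac2q\,\nu u_i}.$$
Thus $|\sqrt{\nu'u_i}-\sqrt{\nu u_i}|\le t_i\sqrt{2/q}$.

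Repeat until at most $N$ atoms remain. The numbers $\sqrt{2/q}$ sum to at most $\sqrt{2/N}\,/(1-\sqrt{7/8})\le22/\sqrt N$, which proves the lemma. □

To *list* a nonzero bounded function $u$ will mean to append $u^+/\sup|u|$ and $u^-/\sup|u|$ to the list. If both occur at positions at most $i_0\exp(t)$, where $t\ge0$, then Lemma 4.1 gives
$$|\nu u-Pu|\le C\Big(\sqrt{\frac{t\,P|u|\,\sup|u|}N}+\frac{t\,\sup|u|}N\Big).\tag{4.1}$$

In the next lemma, $Z$ may be any measurable multifunction whose values are nonempty compact convex subsets of $M\bar B\subset\mathbb R^d$. The objects $K,s,s_\nu$ and normality are defined as before. A *$\delta$-cube* is a set $\delta(l+[0,1)^D)$ with $l\in\mathbb Z^D$.

**Lemma 4.2.** *Given $d,D,M$ and $A\ge1$, there is a constant $C_1$ with the following property. Let*
$$\kappa\in\{0,1\},\qquad N\ge C_1,\qquad N^{-1/(3-\kappa)}\le\delta\le1,\qquad\rho=\delta/\log N.$$
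*Let each element $x$ of a set $X$ carry a vector $p_x\in A\bar B$, a point $z_x\in K$ and a label $y_x\in\mathbb R^D$. Assume that the labels meet at most $N/C_1$ of the $\delta$-cubes, and that*
$$s(p_x)-p_x^Tz_{x'}\le A(|y_x-y_{x'}|+\rho)^2,\qquad x,x'\in X.\tag{4.2}$$
*If $\kappa=1$, assume also that*
$$|p_x-p_{x'}|\le A(|y_x-y_{x'}|+\rho),\qquad x,x'\in X.\tag{4.3}$$
*Then some normal rule $\nu$ with at most $N$ nodes satisfies*
$$|s_\nu(p_x)-s(p_x)|\le C_1\delta^{1+\kappa/2}N^{-1/2},\qquad x\in X.$$

*Proof.* Constants in this proof depend on $d,D,M,A$. The restriction on $\delta$ implies
$$\delta^{\kappa/2-1}N^{-1/2}\le N^{-1/6}.\tag{4.4}$$
Both $s$ and $s_\nu$ are $M$-Lipschitz, and $N^{-2}\le\delta^{1+\kappa/2}N^{-1/2}$. Passing to an $N^{-2}$-net of the vectors $p_x$, we may assume that $X$ has at most $N^C$ elements.

Put $\delta_j=2^{-j}\delta$, and let $L$ be the largest integer with $\delta_L\ge\rho$. Thus $\delta_L<2\rho$ and $2^L\le\log N$. For $0\le j\le L$, partition $X$ into *cells of level $j$* according to the $\delta_j$-cube containing the label. These partitions are nested, and there are at most $2^{Dj}N/C_1$ cells of level $j$.

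*Step 1: one selection for each cell.* For a selection $\zeta$, define its defect by
$$\operatorname{def}(p,\zeta)(\tau)=s_\tau(p)-p^T\zeta(\tau)\ge0.$$
We claim that each cell of level $j$ has a selection $\zeta$ such that, for every $x$ in the cell,
$$P\operatorname{def}(p_x,\zeta)\le C\delta_j^2,\qquad \sup\operatorname{def}(p_x,\zeta)\le C\delta_j^\kappa.\tag{4.5}$$
Fix $x'$ in the cell and choose $\zeta$ with $P\zeta=z_{x'}$. The first bound follows from (4.2). If $\kappa=0$, the second is immediate.

If $\kappa=1$, the set where $\operatorname{def}(p_{x'},\zeta)>\delta_j$ has measure at most $C\delta_j$. On that set, replace $\zeta$ by a selection maximizing $p_{x'}$. The defect at $p_{x'}$ is now at most $\delta_j$ everywhere, so (4.3) gives the second bound. The mean defect at $p_x$ has increased by at most $C\delta_j^2$. This proves the claim.

*Step 2: decomposition.* Let $\zeta_j^x$ be the selection of the level $j$ cell containing $x$. Then
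$$s_\tau(p_x)=p_x^T\zeta_0^x(\tau)+\sum_{j=1}^Lu_j^x(\tau)+\operatorname{def}(p_x,\zeta_L^x)(\tau),\qquad u_j^x=p_x^T(\zeta_j^x-\zeta_{j-1}^x).\tag{4.6}$$
Each $u_j^x$ is a difference of two defects. Hence $P|u_j^x|\le C\delta_j^2$ and $\sup|u_j^x|\le C\delta_j^\kappa$.

As $x$ ranges over one cell of level $j$, the functions $u_j^x$ span a space of dimension at most $d$. Choose among them a basis whose determinant, in fixed coordinates on that space, has the largest absolute value. By Cramer's rule, every $u_j^x$ in the cell is a combination of this basis with coefficients in $[-1,1]$.

*Step 3: the rule.* First list the functions $s_\tau(\pm e_i)$ and the coordinates of all level $0$ selections. For large $C_1$, they occupy at most $i_0$ positions. Next list the bases of levels $1,\dots,L$, in that order. Those of level $j$ end by position $2^{Dj+1}i_0$. Finally, list the last term of (4.6) for every $x$. The whole list has length at most $N^C$.

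Let $\nu$ be given by Lemma 4.1. It is normal and integrates the first term of (4.6) exactly. By (4.1),
$$\begin{aligned}|s_\nu(p_x)-s(p_x)|&\le C\sum_{j=1}^L\Big(\delta_j^{1+\kappa/2}\sqrt{\frac jN}+\delta_j^\kappa\frac jN\Big)+C\rho^{1+\kappa/2}\sqrt{\frac{\log N}N}+C\rho^\kappa\frac{\log N}N\\ &\le C\delta^{1+\kappa/2}N^{-1/2}+C\delta^\kappa\frac{\log N}N.\end{aligned}$$
By (4.4), the second term is bounded by a constant times the first. □

A first consequence is that the zonoid rate of [13, 19] holds for arbitrary convex summands.

**Corollary 4.3.** *Let $d\ge3$ and let $Z$ be as in Lemma 4.2. For $N\ge N_0$, there is a probability measure $\nu$ with at most $N$ atoms such that the Hausdorff distance between $K$ and $K_\nu$ is at most $CN^{-\beta_d}$. The constants depend only on $d$ and $M$.*

*Proof.* Let $X$ consist of the pairs $(p,z)$ with $|p|=1$, $z\in K$ and $p^Tz=s(p)$. Use the label $y=p+z$. For two such pairs,
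$$0\le s(p)-p^Tz'\le(p-p')^T(z-z')\le\tfrac14|y-y'|^2,$$
and consequently $|p-p'|\le|y-y'|$. The labels lie on the boundary of the convex body $K+\bar B$, so they meet at most $C\delta^{1-d}$ of the $\delta$-cubes. Apply Lemma 4.2 with $\kappa=1$ and $\delta=(C/N)^{1/(d-1)}$, where $C$ is large. □

For $(\mathrm P_c)$, Corollary 4.3 yields only the exponent $\beta_{2k}$. To obtain $\beta_k$, we approximate $s$ only near saddle points.

For $c\in[-M,M]^k$, let $X(c,\rho)$ be the set of tuples $x=(c,\lambda,w,a,b)$ such that
$$\lambda\in\Lambda,\qquad w\in W,\qquad(a,b)\in K,\qquad c+a\ge w\circ b,\qquad\sigma_x:=\sigma(\lambda,w)\le\rho^2.$$
Note that $\sigma_x\ge0$. From now on, $p_x=(\lambda,-\lambda\circ w)$ and $z_x=(a,b)$.

**Lemma 4.4.** *Suppose that $X(c,\rho)$ has labels satisfying the hypotheses of Lemma 4.2, with $A$ and $D$ depending only on $k$ and $M$. If $N\ge N_0$, then*
$$E_N(c)\le C\delta^{1+\kappa/2}N^{-1/2}.$$

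*Proof.* Let $\nu$ be given by Lemma 4.2, and put $\varepsilon=C_1\delta^{1+\kappa/2}N^{-1/2}$. By (4.4),
$$\varepsilon/\rho^2\le C_1N^{-1/6}\log^2N<1/2\qquad\text{for }N\ge N_0.$$

Let $w\in W$ satisfy $F(w)=0$, and choose $\hat\lambda\in\Lambda$ with $\sigma(\hat\lambda,w)=0$. Since $w\in\mathcal D$, every $\lambda\in\Lambda$ with $\sigma(\lambda,w)\le\rho^2$ occurs together with $w$ in an element of $X(c,\rho)$. For these $\lambda$,
$$|\sigma_\nu(\lambda,w)-\sigma(\lambda,w)|\le\varepsilon.$$
For any other $\lambda\in\Lambda$, the segment from $\hat\lambda$ to $\lambda$ contains a point $\lambda'$ with $\sigma(\lambda',w)=\rho^2$. There,
$$\sigma_\nu(\lambda',w)\ge\rho^2-\varepsilon>\varepsilon\ge\sigma_\nu(\hat\lambda,w).$$
Convexity gives $\sigma_\nu(\lambda,w)>\varepsilon$. We conclude that $|F_\nu(w)|\le\varepsilon$.

By (2.1), the zero of $F_\nu$ on $w+\mathbb Re$ is $w+te$ with $|t|\le\varepsilon$. Applying this to the line through each objective vector of either problem gives both inclusions in Definition 2.2. □

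The labels will come from one inequality. Let $x\in X(c,\rho)$ and $x'\in X(c',\rho)$. Since $a'\ge w'\circ b'-c'$, we have
$$0\le s(p_x)-p_x^Tz_{x'}\le G(x,x'):=\sigma_x-\lambda^T(c-c')+\sum_j\lambda_jb'_j(w_j-w'_j).\tag{4.7}$$

We first keep $c$ fixed. Let
$$\Sigma=\{y\in[-6M,2M+1]^k:\ \max_jy_j=2M+1\}.$$
This is a union of $k$ faces of a cube. For $w\in W$, $\lambda\in\Lambda$ and $b\in[1,M]^k$, there is a unique $\theta>0$ such that
$$r=\theta\lambda/b\quad\text{satisfies}\quad y=w+r\in\Sigma.\tag{4.8}$$
Since $1\le\max_jr_j\le8M+1$ and $\theta=r^Tb$, we have $1\le\theta\le C$.

**Lemma 4.5.** *For every $c\in[-M,M]^k$ and $N\ge N_0$, we have $E_N(c)\le CN^{-2/(k-1)}$.*

*Proof.* Fix $y'\in\Sigma$. For $z'=(a',b')\in K$, define
$$\phi'=(c+a')/b',\qquad r'=(y'-\phi')^+,\qquad w'=y'-r',\qquad p'=(r'\circ b',\,-r'\circ b'\circ w').$$
The map $z'\mapsto p'$ is continuous on the compact convex set $K$. By the Hartman–Stampacchia theorem [9], we can choose $z'$ so that $p'^T(z-z')\le0$ for all $z\in K$. We have $\max_jr'_j\ge1$ and $w'\le\phi'$, with $w'_j=\phi'_j$ whenever $r'_j>0$. Therefore
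$$\sum_jr'_jb'_j(c_j+a_j-w'_jb_j)\le0\qquad\text{for all }(a,b)\in K.\tag{4.9}$$

Make this construction at each point of a $\delta$-net of $\Sigma$ with at most $C\delta^{1-k}$ points, and represent each $z'$ by a selection. By (R1), some normal rule $\nu$ with at most $C\delta^{1-k}$ nodes integrates these selections and all the functions $s_\tau(p')$ exactly. Then $K_\nu$ contains every $z'$ and satisfies every inequality (4.9).

Let $K_1,K_2$ be $K,K_\nu$ in either order. Take $(a,b)\in K_1$ and put $\phi=(c+a)/b$. Let $w=\phi-te$ be the zero of the function $F$ belonging to $K_2$, and let $\lambda\in\Lambda$ attain the minimum defining that function at $w$. It suffices to bound $t$ when $t>0$.

Define $r,y$ by (4.8), and choose a net point with $|y-y'|\le\delta$. Inequality (4.9) on $K_1$, and the inclusion $z'\in K_2$, give respectively
$$\sum_jr'_jb_jb'_j(w_j+t-w'_j)\le0,\qquad\sum_jr_jb_jb'_j(w'_j-w_j)\le0.$$
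Adding them, we obtain
$$t\le t\sum_jr'_jb_jb'_j\le\sum_jb_jb'_j(r_j-r'_j)(w_j-w'_j)\le\frac{M^2}4|y-y'|^2.$$
Thus the error is at most $M^2\delta^2/4$. Take $\delta=(C/N)^{1/(k-1)}$. □

We can now state the bounds that hold for all fixed terms.

**Theorem 4.6.** *Assume (A), and let $c\in[-M,M]^k$ and $N\ge N_0$. Then*
$$E_N(c)\le CN^{-1/2-1/(k-1)}.$$
*If $k=2$ or $g_1=\dots=g_k$, then $E_N(c)\le CN^{-\beta_k}$.*

*Proof.* Lemma 4.5 proves both assertions for $k=2$, and the first for $k=3$.

For the other cases, label $X(c,\rho)$ by (4.8). Take $\delta=(C/N)^{1/(k-1)}$, with $C$ so large that the cube count in Lemma 4.2 holds, and put $\rho=\delta/\log N$. By (4.7),
$$0\le\theta G(x,x')+\theta'G(x',x)=\theta\sigma_x+\theta'\sigma_{x'}+\sum_jb_jb'_j(r_j-r'_j)(w_j-w'_j).\tag{4.10}$$
The right side is at most $C\rho^2+M^2|y-y'|^2/4$. Both values of $G$ are nonnegative and $\theta\ge1$, so (4.2) holds. For $k\ge4$ we have $\delta\ge N^{-1/3}$, and Lemma 4.4 with $\kappa=0$ proves the first assertion.

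Expanding $\sum_jb_jb'_j(y_j-y'_j)^2$ and using the lower bound in (4.10), we also find
$$|r-r'|^2+|w-w'|^2\le M^2|y-y'|^2+C\rho^2.$$
If the denominators coincide, then $\lambda=r/(e^Tr)$ with $e^Tr\ge1$. Hence (4.3) holds. For $k\ge3$ we have $\delta\ge N^{-1/2}$, and Lemma 4.4 with $\kappa=1$ completes the proof. □

With different denominators, the label (4.8) controls the direction of $\lambda/b$, but not $\lambda$ itself. We regain control of $\lambda$ by letting $c$ vary.

Let $\mathcal X$ be the union of the sets $X(c,1)$ over $c\in[-M,M]^k$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. For $x\in\mathcal X$, put $\xi=\lambda\circ b$ and define a new label
$$y_x=\Big(\Pi\big((M+1)\lambda-c\big),\ (M+1)w-\xi\Big)\in e^\perp\times\mathbb R^k\cong\mathbb R^{2k-1}.\tag{4.11}$$

**Lemma 4.7.** *There is $C_2=C_2(k,M)$ such that, for all $x,x'\in\mathcal X$,*
$$|\lambda-\lambda'|+|w-w'|+|\xi-\xi'|+|c-c'|\le C_2\big(|y_x-y_{x'}|+\sqrt{\sigma_x}+\sqrt{\sigma_{x'}}\big).\tag{4.12}$$
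*Moreover, on each $X(c,\rho)$ with $\rho\le1$, the labels (4.11) satisfy (4.2) and (4.3) with $A=A(k,M)$.*

*Proof.* We use the identity
$$\lambda_jb'_j-\lambda'_jb_j=(b_j+b'_j)(\lambda_j-\lambda'_j)-(\xi_j-\xi'_j).$$
Together with (4.7), it gives
$$\begin{aligned}0\le G(x,x')+G(x',x)={}&\sigma_x+\sigma_{x'}-(\lambda-\lambda')^T(c-c')-(\xi-\xi')^T(w-w')\\&+\sum_j(b_j+b'_j)(\lambda_j-\lambda'_j)(w_j-w'_j).\end{aligned}\tag{4.13}$$
Put $V=(\lambda-\lambda',w-w')$. The last sum is at most $M|V|^2$. Since $\lambda-\lambda'\in e^\perp$, it follows that
$$(y_x-y_{x'})^TV\ge|V|^2-\sigma_x-\sigma_{x'}.$$
Hence $|V|\le|y_x-y_{x'}|+\sqrt{\sigma_x+\sigma_{x'}}$. By (4.11), the same bound, multiplied by a constant, holds for $|\xi-\xi'|$ and $|\Pi(c-c')|$.

Write $c-c'=\Pi(c-c')+te$. The separate inequalities $G(x,x')\ge0$ and $G(x',x)\ge0$ imply
$$|t|\le|\Pi(c-c')|+M|w-w'|+\sigma_x+\sigma_{x'}.$$
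Since $\sigma_x,\sigma_{x'}\le1$, this proves (4.12).

On $X(c,\rho)$, inequality (4.3) follows directly from (4.12). Inequality (4.2) follows by inserting (4.12) into (4.13) and using (4.7). □

We now prove the main result.

**Theorem 4.8.** *Assume (A). There is a measurable function $R:[-M,M]^k\to[1,\infty]$ such that*
$$\operatorname{meas}\{c:R(c)>t\}\le C/t\qquad(t>0)\tag{4.14}$$
*and, simultaneously for all $N\ge N_0$,*
$$E_N(c)\le C\,R(c)^{3/(2(k-1))}\,N^{-\beta_k}.\tag{4.15}$$
*In particular, $E_N(c)=O(N^{-\beta_k})$ for almost every $c\in\mathbb R^k$.*

*Proof.* For $k=2$, take $R\equiv1$ and use Theorem 4.6. Let $k\ge3$.

We first recover $c$ from the label by a variant of McShane's extension formula. Define $\Psi:\mathbb R^{2k-1}\to\mathbb R^k$ by
$$\Psi_j(y)=\inf_{x'\in\mathcal X}\big\{c'_j+C_2|y-y_{x'}|+C_2\sqrt{\sigma_{x'}}\big\}.$$
Each $\Psi_j$ is finite and $C_2$-Lipschitz. Taking $x'=x$ for the upper bound and using (4.12) for the lower bound, we get
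$$|\Psi_j(y_x)-c_j|\le C_2\sqrt{\sigma_x},\qquad x\in\mathcal X.\tag{4.16}$$

All the labels lie in a ball of radius $C$. Choose a larger ball, still of radius at most $C$, containing every cube of side at most $1$ that contains a label. Let $\mu$ be the image under $\Psi$ of Lebesgue measure on this ball. Then $\mu(\mathbb R^k)\le C$. Put
$$R(c)=1+\sup_{t>0}t^{-k}\mu\{c':|c'-c|<t\}.$$
The Hardy–Littlewood weak type inequality for finite measures [18, Theorem 7.4] gives (4.14) for $t\ge2$. For $t<2$, it follows from the boundedness of $[-M,M]^k$.

Fix $c$ with $R(c)<\infty$, and let $\rho\le\delta\le1$. If a $\delta$-cube contains the label of an element of $X(c,\rho)$, then (4.16) and the Lipschitz property show that $\Psi$ maps the whole cube into the ball of radius $C\delta$ about $c$. These cubes are disjoint and have volume $\delta^{2k-1}$. Their number is therefore at most
$$\delta^{-(2k-1)}\mu\{c':|c'-c|<C\delta\}\le C\,R(c)\,\delta^{-(k-1)}.\tag{4.17}$$

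Choose
$$\delta=\min\Big\{1,\ \big(C_3R(c)/N\big)^{1/(k-1)}\Big\},\qquad\rho=\delta/\log N,$$
where $C_3=C_3(k,M)$ is large. If $\delta<1$, then (4.17) is at most $N/C_1$. If $\delta=1$, the labels meet at most $C$ cubes, which is again at most $N/C_1$ for $N\ge N_0$. Also, $\delta\ge N^{-1/2}$ because $k\ge3$.

By Lemma 4.7, all the hypotheses of Lemma 4.4 hold with $\kappa=1$. Thus $E_N(c)\le C\delta^{3/2}N^{-1/2}$, which gives (4.15). The last assertion follows by letting $M$ tend to infinity along a sequence. □

Combining Theorems 3.1, 4.6 and 4.8, we obtain the answer in terms of accuracy.

**Corollary 4.9.** *Assume (A). For almost every $c$, and for every $c$ if $k=2$ or the denominators coincide, error $\varepsilon$ is attained by a rule with*
$$O\big(\varepsilon^{-2(k-1)/(k+2)}\big)$$
*nodes as $\varepsilon\to0$. The implied constant may depend on the problem and on $c$. For every $k\ge2$, there is a linear problem that requires this order for every $c$.*

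## 5 Conclusion

Under (A), we have determined the optimal rate of time discretization for the efficient frontier of a multiobjective fractional continuous-time program with generic fixed terms. The rate depends only on the number of ratios. Nonconvex data, merely measurable dependence on time and different denominators do not worsen it.

Two questions are left open. First, for $k\ge3$ and different denominators, we have not shown that the exceptional set in Theorem 4.8 is empty. At a prescribed $c$, such as $c=0$, our results place the worst-case exponent between $\frac12+\frac1{k-1}$ and $\frac12+\frac3{2(k-1)}$. Second, the theorems bound the size of the discrete problem and do not bound the cost of constructing it. The partial coloring step is algorithmic, but a running time estimate would require further assumptions on access to the data.
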